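\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}

\title{Local Minima of Least-Squares Decomposition\\
for Orthogonally Decomposable Tensors of Even Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the second-order stationary points of the unconstrained,
unregularized least-squares objective
\[
(w_1,\dots,w_m)\longmapsto
\Bigl\lVert T-\sum_{j=1}^m w_j^{\otimes p}\Bigr\rVert^2
\]
when $T$ is a real symmetric orthogonally decomposable tensor of even order
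$p\ge4$.  At every such point, and hence at every local minimizer, each
nonzero factor is parallel to a true component of $T$, and each component that
is used receives exactly its true weight.  Components may be repeated or
omitted, but they are never mixed.  The dimension, the number $m$ of factors,
and the weights of $T$ are arbitrary.  It follows that gradient flow converges
to such a point from almost every start.  If $m$ is at least the number of
positive weights, then every strict local minimizer is global and there are no
spurious valleys.  The proof attaches a direction of rank at most two to each
entry of the factor matrix, evaluates its curvature exactly, and sums the
resulting inequalities over all entries.
\end{abstract}

Norms and inner products of tensors are the Frobenius ones.  For a symmetric
tensor $B$, we write $B(v_1,\dots,v_k)$ for its contraction with $k$ vectors,
and $v^k$ inside a contraction stands for $k$ copies of $v$.  The
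symmetrization of $B\otimes v$ is denoted by $B\odot v$.

\section{Problem formulation and main result}

Fix an even integer $p\ge4$ and an orthogonally decomposable tensor
\[
 T=\sum_{i=1}^d b_i\,e_i^{\otimes p},\qquad b_i\in\R,
\]
where $e_1,\dots,e_d$ is an orthonormal basis of $\R^d$.  Coordinates always
refer to this basis.  Put $I_+=\{i:b_i>0\}$ and $r=|I_+|$.  The standard way to
look for the components is to fit a sum of rank-one terms by least squares:
\begin{equation}
 L(W)=\nm{T-S}^2,\qquad S=\sum_{j=1}^m w_j^{\otimes p},\qquad
 W=(w_1,\dots,w_m)\in\R^{d\times m}.
 \label{eq:loss}
\end{equation}
Since $p$ is even, the fitted terms carry nonnegative weights $\nm{w_j}^p$.

If $p=4$, all $b_i=1$, and $W$ is restricted to the orthogonal group, then
$L(W)=2d-2\sum_{i,j}w_{ij}^4$.  This is the entrywise $\ell_4$ problem of
dictionary learning, which has no false local optima
\cite{Boumal2024Blog,Jin2026}.  That formulation fixes the number of factors,
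their lengths, and the angles between them.  We ask what happens when none of
these is prescribed.  The factors then interact, and they may be linearly
dependent, nearly parallel, or far more numerous than the components.

Call $W$ a \emph{partial decomposition} of $T$ if every column is a multiple of
some $e_i$ and
\[
 S=\sum_{i\in I}b_i\,e_i^{\otimes p}\qquad\text{for some }I\subseteq I_+.
\]
We prove that the Hessian has a negative eigenvalue at every stationary point
of~\eqref{eq:loss} that is not a partial decomposition.  For $r\ge1$ this gives
the following picture.

\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Factors & Strict local minimizers & Global minimizers fit & Spurious valleys \\
\midrule
$m<r$ & any $m$ distinct positive terms & the $m$ largest terms & possible \\
$m=r$ & the global minimizers & all positive terms & none \\
$m>r$ & none & all positive terms & none \\
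\bottomrule
\end{tabular}
\end{center}

By the absence of spurious valleys we mean that every point is joined to a
global minimizer by a continuous path on which $L$ does not increase; the term
is taken from~\cite{VenturiBandeiraBruna2019}.  The word ``strict'' cannot be
dropped from the table.  A local minimizer can spend two factors on one
component and omit another, as Section~\ref{sec:edge} shows.

\section{Related work}

For matrices, the landscape of low-rank least squares goes back to Baldi and
Hornik~\cite{BaldiHornik1989}.  For orthogonally decomposable tensors, the
familiar global guarantees concern other formulations.  One can extract a
single component on the sphere and deflate~\cite{AnandkumarEtAl2014}, or
replace least squares by an objective designed to have a good
landscape~\cite{GeHuangJinYuan2015,GeLeeMa2018}.  One can also impose
orthogonality, as in the $\ell_4$ method of Zhai et
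al.~\cite{ZhaiYangLiaoWrightMa2020}.  Their conjecture on its local maximizers
was proved by Boumal~\cite{Boumal2024Blog} and independently by
Jin~\cite{Jin2026}.

Ge, Lee, and Ma~\cite{GeLeeMa2018} showed that the Gaussian population loss of
a one-hidden-layer network is a weighted sum of least-squares tensor losses,
one for each Hermite degree.  They pointed out that no landscape analysis was
available for any one of these losses of order at least three.  Symmetric
families of critical points were later studied by Arjevani et
al.~\cite{ArjevaniEtAl2021} and by Arjevani and
Vinograd~\cite{ArjevaniVinograd2023}.  Other work follows particular
trajectories.  Ge, Ren, Wang, and Zhou~\cite{GeRenWangZhou2021} analyze a
modified, overparameterized gradient flow for orthogonal tensors of order four,
and Yarotsky, Golikov, and Gusev~\cite{YarotskyGolikovGusev2026} identify the
limit of vanishing initialization for diagonal tensors.  For related network
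losses, an orthonormal target does not by itself prevent false minima, as
Safran and Shamir~\cite{SafranShamir2018} showed for ReLU.  With a linear skip
connection and nonnegative weights, Zimmermann et
al.~\cite{ZimmermannEtAl2026} exclude them for targets of rank at most two.  We
know of no earlier classification of the second-order stationary points
of~\eqref{eq:loss} for general $d$ and $m$, at any order $p\ge4$.

We take from Jin~\cite{Jin2026} the idea of a pivot: a rank-two direction
attached to one matrix entry, whose curvature can be computed exactly from
stationarity.  On the orthogonal group, one pivot at a largest entry suffices,
because the squared entries form a doubly stochastic matrix.  That structure is
absent here.  We therefore use a different direction, and we combine the pivots
at all entries through two sum-of-squares estimates.  The local minima with
repeated factors in Section~\ref{sec:edge} are an instance of the plateaus
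described by Fukumizu and Amari~\cite{FukumizuAmari2000}.

\section{Main theorem}

A point is \emph{second-order stationary} if the gradient vanishes there and
the Hessian is positive semidefinite.

\begin{theorem}[Classification of second-order stationary points]
\label{thm:main}
Let $p\ge4$ be even, let $d,m\ge1$, and let
$T=\sum_ib_ie_i^{\otimes p}$ with orthonormal $e_i$ and real $b_i$, of which
$r$ are positive.  Then the loss~\eqref{eq:loss} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The second-order stationary points are exactly the partial
decompositions of $T$.  At every other stationary point, one of at most $2dm$
explicit directions of rank at most two has negative curvature.
\item If $r\ge1$, the strict local minimizers are exactly the partial
decompositions whose columns are nonzero and pairwise nonparallel.
\item If $m\ge r$, every point is joined to a global minimizer by a continuous
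path on which $L$ is nonincreasing.  In particular, every strict local
minimizer is global.
\item From Lebesgue-almost every initial point, the gradient flow
$\dot W=-\nabla L(W)$ converges to a partial decomposition of $T$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Perturbed data]
\label{cor:stable}
Fix $T$ and $m$ as in Theorem~\ref{thm:main}.  For every $\eta>0$ there is
$\eta'>0$ with the following property.  If $\widetilde T$ is any symmetric
tensor with $\lVert\widetilde T-T\rVert\le\eta'$, then every second-order
stationary point of $\lVert\widetilde T-\sum_jw_j^{\otimes p}\rVert^2$ lies
within distance $\eta$ of a partial decomposition of $T$.
\end{corollary}

For example, consider independent samples of $\sum_i\xi_ie_i$, where the
$\xi_i$ are independent and centered, with finite fourth moments and positive
fourth cumulants $b_i$.  This includes Bernoulli--Gaussian orthogonal
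dictionary learning.  The empirical fourth cumulant tensor converges almost
surely to $T$.  For fixed $d$ and $m$, all columns of all local minimizers of
its least-squares fit therefore approach multiples of true atoms.  No
orthogonality constraint has to be imposed, and $m$ need not equal the number
of atoms.

The proofs are in Section~\ref{sec:main-proof}.

\section{First-order condition}

Write $R=T-S$.  For a direction $V=(v_1,\dots,v_m)$,
\[
 \left.\frac{d}{dt}L(W+tV)\right|_{t=0}=-2p\sum_jR(w_j^{p-1},v_j).
\]
Hence
\begin{equation}
 \boxed{W\text{ is stationary}\quad\Longleftrightarrow\quad
 R(w_j^{p-1})=0\ \text{ for every }j.}
 \label{eq:stationary}
\end{equation}

Zero columns contribute nothing to the formulas of this section and are omitted
from its sums.  For a nonzero column put
\[
 a_j=\nm{w_j}^p,\qquad
 x_{ij}=\frac{w_{ij}^2}{\nm{w_j}^2},\qquad
 s_j=\sum_ix_{ij}^2.
\]
Then $\sum_ix_{ij}=1$ and $s_j\le1$.  Equality $s_j=1$ holds exactly when $w_j$
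is a multiple of some $e_i$, and we then call the column \emph{aligned}.

For a row $i$, let $J_i=\{j:w_{ij}\ne0\}$.  For $j\in J_i$ define
\[
 \mu_{ij}=w_{ij}^p=a_jx_{ij}^{p/2}>0,\qquad
 z_{ij}=\frac{w_j}{w_{ij}}-e_i\in e_i^\perp.
\]
The mass, the deficit, and the moments of the row are
\[
 \sigma_i=\sum_{l\in J_i}\mu_{il},\qquad
 \delta_i=b_i-\sigma_i,\qquad
 M_{i,k}=\sum_{l\in J_i}\mu_{il}z_{il}^{\otimes k},\qquad
 \nu_{i,k}=\nm{M_{i,k}}^2.
\]
When a nonzero entry $(i,j)$ is under discussion, we drop its indices from
$a,b,x,s,\mu,z,\sigma,\delta$ and set
\[
 \eps=1-x,\qquad
 \zeta=\nm{z}^2=\frac{\eps}{x},\qquad
 \tau_l=\ip{z}{z_{il}},\qquad
 A_k=\sum_{l\in J_i}\mu_{il}\tau_l^k.
\]
Inside a sum over entries, these symbols refer to the current entry.  Since
$A_k=\ip{M_{i,k}}{z^{\otimes k}}$ and $\tau_j=\zeta$,
\begin{equation}
 \sum_{j\in J_i}\mu A_k=\nu_{i,k},
 \qquad
 A_k\ge\mu\zeta^k\quad\text{for even }k.
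 \label{eq:moments}
\end{equation}

Now let $W$ be stationary.  The $i$th coordinate of~\eqref{eq:stationary},
divided by $w_{ij}^{p-1}$, reads
\begin{equation}
 b=\sum_{l\in J_i}\mu_{il}(1+\tau_l)^{p-1}.
 \label{eq:entry}
\end{equation}
Multiply by $\mu$ and sum over $j\in J_i$.  This gives
\begin{equation}
 \nm{S(e_i)}^2=b\sigma,
 \qquad
 \sigma\delta=\sum_{k=1}^{p-1}\binom{p-1}{k}\nu_{i,k}.
 \label{eq:deficit}
\end{equation}
In particular, $\delta\ge0$ and $0<\mu\le\sigma\le b$ at every nonzero entry.
If all nonzero columns are aligned, then all $z_{ij}$ vanish, so
$\sigma_i=b_i$ in every nonzero row.  Thus \emph{a stationary point whose
nonzero columns are all aligned is a partial decomposition}.

\section{Second-order formula}

A second differentiation gives
\begin{equation}
 \boxed{
 \begin{gathered}
 \left.\frac{d^2}{dt^2}L(W+tV)\right|_{t=0}=2p\,\Hs(V),\\
 \Hs(V)=p\Bigl\lVert\sum_jw_j^{\otimes(p-1)}\odot v_j\Bigr\rVert^2
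 -(p-1)\sum_jR(w_j^{p-2},v_j,v_j).
 \end{gathered}}
 \label{eq:hessian}
\end{equation}
Only the residual term can produce negative curvature.  At a nonzero entry of a
stationary point we measure it by
\begin{equation}
 \rho=R\bigl((e_i+z)^{p-2},e_i,e_i\bigr)
 =b-\sum_{l\in J_i}\mu_{il}(1+\tau_l)^{p-2}
 =\sum_{l\in J_i}\mu_{il}\tau_l(1+\tau_l)^{p-2},
 \label{eq:rho}
\end{equation}
where the last step uses~\eqref{eq:entry}.  Summing along the row gives a sum
of squares:
\begin{equation}
 N_i:=\sum_{j\in J_i}\mu\rho
 =\nm{S(e_i)}^2-\nm{S(e_i,e_i)}^2
 =\sum_{k=1}^{p-1}\binom{p-2}{k-1}\nu_{i,k}\ge0.
 \label{eq:Ni}
\end{equation}
For a zero row, all three expressions are zero.  The total is
\begin{equation}
 N:=\sum_iN_i=\sum_{i\ne k}\nm{S(e_i,e_k)}^2.
 \label{eq:N}
\end{equation}
The weights $b_i$ do not appear in~\eqref{eq:N}, which is why the theorem needs
no assumption on their ratios.

\section{Main proof: summing the entry pivots}
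\label{sec:main-proof}

Let $W$ be stationary.  Nonnegative curvature will bound each term $\mu\rho$ of
$N$ from above, while each nonaligned column forces $N$ to be large.  We show
that the two estimates are compatible only if all nonzero columns are aligned.

\subsection{The pivot and its exact curvature}

Fix a nonzero entry $(i,j)$ and a number $\gamma$.  Define $V$ by
\begin{equation}
 \begin{gathered}
 v_l=-\gamma w_{il}e_i\quad(l\ne j),\qquad
 v_j=(1-\gamma)w_{ij}e_i+\beta w_j,\\
 \beta=\frac{\gamma bx^p}{\mu}-x.
 \end{gathered}
 \label{eq:pivot}
\end{equation}
This direction enlarges the chosen entry and compensates by rescaling its row
and its column.  All $v_l$ lie in the span of $e_i$ and $w_j$, so $V$ has rank
at most two.

Put $y=e_i+z$, so that $\nm{y}^2=1/x$, and put
$B=\mu y^{\otimes(p-1)}-\gamma S(e_i)$.  Then
\[
 \sum_lw_l^{\otimes(p-1)}\odot v_l=B\odot e_i+\beta\mu y^{\otimes p}.
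\]
By \eqref{eq:entry}, \eqref{eq:deficit}, \eqref{eq:rho}, and~\eqref{eq:Ni},
\begin{align*}
 \nm{B}^2&=\mu^2x^{1-p}-2\gamma\mu b+\gamma^2b\sigma,\\
 \nm{B(e_i)}^2&=\mu^2x^{2-p}-2\gamma\mu(b-\rho)+\gamma^2(b\sigma-N_i),\\
 \ip{B\odot e_i}{y^{\otimes p}}&=\mu x^{1-p}-\gamma b.
\end{align*}
Symmetry of $B$ gives $p\nm{B\odot e_i}^2=\nm{B}^2+(p-1)\nm{B(e_i)}^2$.  The
coefficient $\beta$ removes the component of $B\odot e_i$ along
$y^{\otimes p}$.  The first term of $\Hs(V)$ is therefore
\[
 \nm{B}^2+(p-1)\nm{B(e_i)}^2-px^p(\mu x^{1-p}-\gamma b)^2.
\]
In the second term, the part $\beta w_j$ drops out by~\eqref{eq:stationary}, and
\[
 \sum_lR(w_l^{p-2},v_l,v_l)=(1-2\gamma)\mu\rho+\gamma^2N_i.
\]
Collecting terms and using $\sigma=b-\delta$, we obtain
\begin{equation}
 \boxed{
 \begin{aligned}
 \Hs(V)={}&\mu^2\eps x^{1-p}-2p\gamma\mu b\eps+p\gamma^2b^2(1-x^p)\\
 &-(p-1)(1-4\gamma)\mu\rho-\gamma^2\bigl(pb\delta+2(p-1)N_i\bigr).
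 \end{aligned}}
 \label{eq:pivot-identity}
\end{equation}

We use two directions at each nonzero entry.  The first has $\gamma=0$.  The
second has $\gamma=t\mu/b$, where
\[
 t=\frac1{4x}\quad\text{if }p=4,
 \qquad
 t=\frac1p\quad\text{if }p\ge6.
\]
\emph{Until the end of Section~\ref{sec:six}, assume that $\Hs\ge0$ on these at
most $2dm$ directions.}  The first direction gives
\begin{equation}
 (p-1)\mu\rho\le a^2x(1-x).
 \label{eq:single}
\end{equation}

Replacing $(T,W)$ by $(T/b,\,b^{-1/p}W)$ preserves our assumption and divides
each of $a,\mu,\delta,\rho,A_k$ by $b$.  So we may take $b=1$ when proving an
inequality at one entry that is homogeneous in these quantities.  With $b=1$,
the second direction and $N_i\ge0$ give
\begin{equation}
 (1-4t\mu)\rho+\frac{p}{p-1}t^2\mu\delta
 \le\frac{\mu}{p-1}\Bigl(\eps x^{1-p}-2pt\eps+pt^2(1-x^p)\Bigr).
 \label{eq:compensated}
\end{equation}

\subsection{Two lower bounds}

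The first bound separates the columns.  It holds for every $W$, stationary or
not.

\begin{lemma}
\label{lem:offdiag}
$\displaystyle\sum_{i\ne k}\nm{S(e_i,e_k)}^2\ge\sum_ja_j^2(1-s_j)^2$.
\end{lemma}

\begin{proof}
The left side is the sum of the squared entries of $S$ whose first two indices
differ.  Keep only the entries whose third and fourth indices also differ.
Their squares sum to
\[
 \sum_{j,l}\ip{w_j}{w_l}^{p-4}
 \Bigl(\ip{w_j}{w_l}^2-\sum_iw_{ij}^2w_{il}^2\Bigr)^2.
\]
Every term is nonnegative because $p$ is even.  The terms with $j=l$ give the
claim.
\end{proof}

Summed over a column, the upper bound~\eqref{eq:single} is linear in $1-s_j$,
whereas Lemma~\ref{lem:offdiag} is quadratic.  The two estimates are therefore
insufficient for nearly aligned columns.  For those columns,
\eqref{eq:compensated} will bound the odd moment $A_{p-1}$ from above, and the
next lemma turns such bounds into a further contribution to $N$.

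\begin{lemma}
\label{lem:top}
Let $J\subseteq J_i$ be a set of nonaligned columns.  For every real $\lambda$,
\[
 \nu_{i,p-1}\ge-\sum_{j\in J}\frac{\mu}{\zeta}
 \bigl(2\lambda A_{p-1}+\lambda^2A_{p-2}\bigr).
\]
\end{lemma}

\begin{proof}
Suppress the index $i$, write $\zeta_j=\nm{z_j}^2>0$, and put
$\Theta=\sum_{j\in J}(\mu_j/\zeta_j)z_j^{\otimes(p-1)}$.  Since
$|\ip{z_j}{z_l}|\le(\zeta_j+\zeta_l)/2$ and $p-2$ is even,
\[
 \nm{\Theta}^2
 \le\sum_{j,l\in J}\mu_j\mu_l\ip{z_j}{z_l}^{p-2}
 \,\frac12\Bigl(\frac1{\zeta_j}+\frac1{\zeta_l}\Bigr)
 \le\sum_{j\in J}\frac{\mu}{\zeta}A_{p-2}.
\]
Now expand $\nm{M_{i,p-1}+\lambda\Theta}^2\ge0$.
\end{proof}

\subsection{Order four}

Let $p=4$.  Then $\mu=ax^2$ and $\mu\zeta^2=a\eps^2$.  Equations
\eqref{eq:entry} and~\eqref{eq:rho} become
\begin{equation}
 \delta=3A_1+3A_2+A_3,\qquad
 \rho=A_1+2A_2+A_3=\delta-2A_1-A_2.
 \label{eq:four}
\end{equation}
Call an entry \emph{large} if $3/5\le x<1$.  A column has at most one large
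entry.

\begin{lemma}
\label{lem:four}
At a large entry,
$\displaystyle\rho\le\frac3{13}\,\delta+\frac{25}{48x}\,A_2$.
\end{lemma}

\begin{proof}
Normalize $b=1$ and put $K=25/(48x)$.  Since $\delta,A_2\ge0$, we may assume
$\rho>0$.  Keeping only $l=j$ in the first sum in~\eqref{eq:rho} gives
$\rho\le1-\mu(1+\zeta)^2=1-a$.  Hence $a<1$.

With $t=1/(4x)$, inequality~\eqref{eq:compensated} reads
\begin{equation}
 (1-ax)\rho+\frac{a}{12}\delta
 \le\frac{4+5x-2x^2-x^3}{12x}\,a\eps^2\le Ka\eps^2.
 \label{eq:P}
\end{equation}
The last step follows from
\[
 \tfrac{25}4-(4+5x-2x^2-x^3)
 =x\bigl(x-\tfrac34\bigr)^2+\bigl(\tfrac72x^2-\tfrac{89}{16}x+\tfrac94\bigr),
\]
where the final quadratic has negative discriminant.

Next, for any real $\theta$ we have
$\sum_l\mu_{il}(\tau_l+\theta)^2\ge\mu(\zeta+\theta)^2$.  By~\eqref{eq:four}
and $\sigma=1-\delta$, this says
\[
 (1-\theta)(A_2+\theta\delta)\ge\theta\rho+\mu(\zeta+\theta)^2-\theta^2.
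\]
Choose $\theta=a\eps/(1-ax)\in(0,1)$.  Then
\[
 1-\theta=\frac{1-a}{1-ax},\qquad
 \mu(\zeta+\theta)^2-\theta^2=(1-\theta)\frac{a\eps^2}{1-ax}.
\]
Use $\theta\rho\ge(1-\theta)\theta\rho$ and multiply by $(1-ax)/(1-\theta)$.
The result is
\begin{equation}
 a\eps^2+a\eps\rho\le(1-ax)A_2+a\eps\delta.
 \label{eq:C}
\end{equation}

Put $c=Kx/(x+K\eps)\le K$ and $D=1-ax+ca\eps$.  Then $K-cax=KD$.  Add $c$
times~\eqref{eq:C} to~\eqref{eq:P}, and use $a\eps^2\le A_2$
from~\eqref{eq:moments}:
\begin{align*}
 D\rho&\le(K-c)a\eps^2+c(1-ax)A_2+a\bigl(c\eps-\tfrac1{12}\bigr)\delta\\
 &\le KDA_2+a\bigl(c\eps-\tfrac1{12}\bigr)\delta.
\end{align*}
If $c\eps\le1/12$, we are done.  Otherwise note that $D\ge a\eps(1+c)$, because
$a<1$.  Also
\[
 x+K\eps=x+\frac{25}{48x}-\frac{25}{48}
 \ge2\sqrt{\frac{25}{48}}-\frac{25}{48}>\frac{11}{12},
\]
so $c<25/44$.  Since $\eps\le2/5$,
\[
 \frac{a(c\eps-1/12)}{D}
 \le\frac{c-5/24}{1+c}\le\frac{95}{414}<\frac3{13}.
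 \qedhere
\]
\end{proof}

We now sum over the matrix.  Bound one third of $N$ by
Lemma~\ref{lem:offdiag}, and the other two thirds by~\eqref{eq:Ni}:
\begin{equation}
 N\ge\frac13\sum_ja_j^2(1-s_j)^2
 +\sum_i\Bigl(\frac43\nu_{i,2}+\frac23\nu_{i,3}\Bigr).
 \label{eq:split-four}
\end{equation}
In each row apply Lemma~\ref{lem:top} to the large entries, with $\lambda=3/4$.
By~\eqref{eq:four}, $A_3=\frac32\rho-\frac12\delta-\frac32A_2$.  Hence
\[
 \frac23\sum_i\nu_{i,3}\ge-\sum_jE_j,
 \qquad
 E_j=\frac{\mu}{\zeta}\Bigl(\frac32\rho-\frac12\delta-\frac98A_2\Bigr).
\]
Here $E_j$ is evaluated at the large entry of column $j$, and is zero if there
is none.  Writing $N$ and $\nu_{i,2}$ as sums over entries turns
\eqref{eq:split-four} into
\begin{equation}
 \sum_j\Delta_j\ge0,\qquad
 \Delta_j=\sum_{i:\,w_{ij}\ne0}\mu\Bigl(\rho-\frac43A_2\Bigr)
 -\frac13a_j^2(1-s_j)^2+E_j.
 \label{eq:balance}
\end{equation}
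At every nonzero entry, \eqref{eq:moments} and~\eqref{eq:single} give
\begin{equation}
 \mu\Bigl(\rho-\frac43A_2\Bigr)
 \le\frac{a^2}{3}\Bigl(x(1-x)-4x^2(1-x)^2\Bigr).
 \label{eq:term}
\end{equation}
Thus $\Delta_j\le0$ for an aligned column.  We show that $\Delta_j<0$ for every
nonaligned column.

\paragraph{Case 1: no large entry.}
All $x_{ij}$ are below $3/5$, so $4(1-x_{ij})^2>1-x_{ij}^2\ge1-s_j$.
By~\eqref{eq:term},
\[
 \frac{3\Delta_j}{a_j^2}
 \le s_j(1-s_j)-4\sum_ix_{ij}^2(1-x_{ij})^2
 =\sum_ix_{ij}^2\bigl(1-s_j-4(1-x_{ij})^2\bigr)<0.
\]

\paragraph{Case 2: the entry $(i,j)$ is large.}
The term of this entry in~\eqref{eq:balance}, together with $E_j$, equals
\[
 \frac{\mu}{\eps}\Bigl[\frac{2+x}{2}\rho-\frac x2\delta
 -\Bigl(\frac43-\frac{5x}{24}\Bigr)A_2\Bigr].
\]
Insert Lemma~\ref{lem:four}.  The coefficient of $\delta$ is then nonpositive,
since $3(2+x)\le13x$.  The expression is therefore at most
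\begin{equation}
 \frac{\mu A_2}{\eps}\cdot\frac{20x^2-103x+50}{96x}
 \le\frac{a^2x\eps}{96}\,(20x^2-103x+50).
 \label{eq:large-part}
\end{equation}
The last step uses $\mu A_2\ge a^2x^2\eps^2$ and the negativity of the quadratic
on $[3/5,1]$.

For the other entries of the column put $h=\sum_{k\ne i}x_{kj}^2$, so that
$s_j=x^2+h$.  We have $1-x_{kj}\ge x$ for $k\ne i$.  By~\eqref{eq:term}, the
rest of $\Delta_j$ is at most
\begin{align}
 \frac{a^2}{3}\Bigl(\eps-h-4x^2h-(1-x^2-h)^2\Bigr)
 &\le\frac{a^2}{3}\Bigl(\eps-(1-x^2)^2+(1-6x^2)h\Bigr)\notag\\
 &\le\frac{a^2x\eps}{3}\,(x^2+x-1).
 \label{eq:small-part}
\end{align}
Adding \eqref{eq:large-part} and~\eqref{eq:small-part} yields
\[
 \Delta_j\le\frac{a^2x\eps}{96}\,(52x^2-71x+18)<0.
\]
Indeed, this convex quadratic equals $-147/25$ at $x=3/5$ and $-1$ at $x=1$.

\medskip
By~\eqref{eq:balance}, every nonzero column is aligned.

\subsection{Orders six and higher}
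\label{sec:six}

Let $p\ge6$.

\begin{lemma}
\label{lem:six}
At an entry with $0<\eps\le1/p$,
\[
 \frac{p-2}{p-1}A_{p-1}+A_{p-2}<-\frac12\mu\zeta^2.
\]
\end{lemma}

\begin{proof}
Normalize $b=1$.  We first show that
\begin{equation}
 \rho-\frac{\delta}{p-1}<\frac{p-3}{2}\mu\zeta^2.
 \label{eq:rho-six}
\end{equation}
Put $Y=x^{1-p}$.  Convexity of $k\mapsto x^k$ gives
$(1-x^p)/p=\frac{\eps}{p}\sum_{k=0}^{p-1}x^k\le\frac{\eps}{2}(1+1/Y)$.  Also
$1-1/Y\le(p-1)\eps$.  So~\eqref{eq:compensated} with $t=1/p$ gives
\begin{equation}
 \Bigl(1-\frac{4\mu}{p}\Bigr)\rho+\frac{\mu\delta}{p(p-1)}
 \le\frac{\mu\eps}{p-1}\Bigl(1-\frac1Y\Bigr)\Bigl(Y-\frac12\Bigr)
 \le\mu\zeta^2x^2\Bigl(Y-\frac12\Bigr)
 <\frac{p-3}{2}\mu\zeta^2.
 \label{eq:P-six}
\end{equation}
For $p\ge8$, the last step holds because $Y\le(1+\frac1{p-1})^{p-1}<3$.  For
$p=6$, it holds because $x^{-3}-x^2/2\le(6/5)^3-25/72<3/2$.

By \eqref{eq:moments} and~\eqref{eq:deficit},
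$\delta\ge\sigma\delta\ge\binom{p-1}{2}\mu^2\zeta^2$.  If~\eqref{eq:rho-six}
failed, the left side of~\eqref{eq:P-six}, divided by $\mu\zeta^2$, would be at
least
\[
 \Bigl(1-\frac{4\mu}{p}\Bigr)\frac{(p-2)\mu+p-3}{2}+\frac{p-2}{2p}\mu^2
 =\frac{p-3}{2}+\frac{\mu}{2p}\bigl(p^2-6p+12-3(p-2)\mu\bigr).
\]
Since $\mu\le1$, the last bracket is at least $(p-3)(p-6)\ge0$.  This
contradicts~\eqref{eq:P-six} and proves~\eqref{eq:rho-six}.

Now consider the polynomial
\[
 \omega(\tau)=\tau(1+\tau)^{p-2}-\frac{(1+\tau)^{p-1}-1}{p-1}
 -\frac{p-2}{p-1}\tau^{p-1}-\tau^{p-2}.
\]
Its derivative
\[
 \omega'(\tau)=(p-2)\,\tau(1+\tau)\bigl((1+\tau)^{p-4}-\tau^{p-4}\bigr)
\]
has the sign of $\tau(1+\tau)(1+2\tau)$, and $\omega(-1)=\omega(0)=0$.  Hence
$\omega\ge0$ on $\R$.  For $\tau\ge0$ we have $\omega'(\tau)\ge(p-2)\tau$, so
$\omega(\zeta)\ge(p-2)\zeta^2/2$.  By \eqref{eq:entry} and~\eqref{eq:rho},
\[
 \rho-\frac{\delta}{p-1}-\frac{p-2}{p-1}A_{p-1}-A_{p-2}
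 =\sum_{l\in J_i}\mu_{il}\,\omega(\tau_l)\ge\frac{p-2}{2}\mu\zeta^2.
\]
Together with~\eqref{eq:rho-six}, this proves the lemma.
\end{proof}

Summing~\eqref{eq:single} over all entries gives
$(p-1)N\le\sum_ja_j^2(1-s_j)$.  Bound $(p-2)N$ from below by
Lemma~\ref{lem:offdiag}, and the remaining copy of $N$ by~\eqref{eq:Ni}.  We
obtain
\begin{equation}
 \sum_jF_j\ge\sum_i\nu_{i,p-1},\qquad
 F_j=a_j^2(1-s_j)\bigl(1-(p-2)(1-s_j)\bigr).
 \label{eq:balance-six}
\end{equation}
An aligned column has $F_j=0$, and a column with $1-s_j>1/(p-2)$ has $F_j<0$.
Let $\mathcal C$ be the set of the remaining nonzero columns, for which
$0<1-s_j\le1/(p-2)$.

For $j\in\mathcal C$, consider the entry with the largest $x$.  Then
$x\ge s\ge3/4$ and
\[
 \tfrac32\eps\le2x\eps\le1-s\le2\eps.
\]
The function $2\eps(1-\eps)$ increases on $[0,1/4]$, and its value
$2(p-1)/p^2$ at $\eps=1/p$ exceeds $1/(p-2)$.  Hence $\eps<1/p$, and
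Lemma~\ref{lem:six} applies.  Moreover,
\[
 0\le1-(p-2)(1-s)\le1-(p-1)\eps\le x^{p-1},
\]
so that
\begin{equation}
 F_j\le2a^2\eps x^{p-1}=2\mu^2\zeta.
 \label{eq:F-upper}
\end{equation}

In each row apply Lemma~\ref{lem:top} to these entries, with
$\lambda=2(p-2)/(p-1)$.  Since $\lambda^2\le4$ and $A_{p-2}\ge0$,
\[
 \sum_i\nu_{i,p-1}
 \ge-4\sum_{j\in\mathcal C}\frac{\mu}{\zeta}
 \Bigl(\frac{p-2}{p-1}A_{p-1}+A_{p-2}\Bigr).
\]
If $\mathcal C$ were nonempty, Lemma~\ref{lem:six} would make the right side
strictly larger than $2\sum_{j\in\mathcal C}\mu^2\zeta$.  This contradicts
\eqref{eq:balance-six} and~\eqref{eq:F-upper}.  So $\mathcal C$ is empty, and
\eqref{eq:balance-six} then excludes the columns with $F_j<0$ as well.  Every
nonzero column is aligned.

\subsection{Strict minimizers, descending paths, and gradient flow}

We have shown, for every even $p\ge4$, that a stationary point with $\Hs\ge0$
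on the listed pivots is a partial decomposition.  Conversely, at a partial
decomposition $R=\sum_{i\notin I}b_ie_i^{\otimes p}$, so $R(w_j)=0$ for all $j$.
The gradient and the residual term in~\eqref{eq:hessian} both vanish, and
$\Hs\ge0$.  This proves~(i).  The value at such a point is
$\sum_{i\notin I}b_i^2$.

Suppose that the columns of a partial decomposition are nonzero and pairwise
nonparallel.  They are then orthogonal, and so are the tensors
$w_j^{\otimes(p-1)}\odot v_j$.  Hence $\Hs$ is positive definite and $W$ is a
strict local minimizer.  Any other partial decomposition $W\ne0$ has a nonzero
column and a second column, possibly zero, on the same line.  Transferring
weight between them leaves $S$ unchanged, so $W$ is not a strict local
minimizer.  Finally, $W=0$ is not a local minimizer when $r\ge1$.  This
proves~(ii).

Since $p$ is even,
\begin{equation}
 \nm{S}^2=\sum_{j,l}\ip{w_j}{w_l}^p\ge\sum_j\nm{w_j}^{2p}.
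 \label{eq:coercive}
\end{equation}
The sublevel sets of $L$ are thus compact.  In particular the minimum is
attained, and comparing the values $\sum_{i\notin I}b_i^2$ identifies the global
minimizers listed in the table.  By \L ojasiewicz's
theorem~\cite{Lojasiewicz1984}, a bounded gradient trajectory of a real-analytic
function converges to a stationary point.  After a change of time, each
gradient trajectory of $L$ is therefore a nonincreasing path that ends at a
stationary point.

Let $m\ge r$, and let $W$ be stationary but not globally minimal.  We construct
a nonincreasing path from $W$ to a smaller value.  If $W$ is not a partial
decomposition, a short segment in a direction of negative curvature will do.
Otherwise $|I|<r\le m$, so some column is zero or two columns are parallel.
Transfer weight until one column is zero.  Then replace that column by
$u\,b_k^{1/p}e_k$, where $k\in I_+\setminus I$ and $u$ runs from $0$ to $1$.
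This lowers $L$ by $b_k^2$.  Now alternate these paths with gradient flow.  The
critical values of a polynomial form a semialgebraic set of measure zero, hence
a finite set.  The procedure therefore reaches a global minimizer after
finitely many rounds, which proves~(iii).

For~(iv) we use the following result of Lee et al.~\cite{LeeEtAl2019}.  Let $g$
be a $C^1$ self-map of Euclidean space whose derivative is invertible
everywhere.  Then the initial points whose iterates converge to a fixed point
where $Dg$ has an eigenvalue of modulus greater than one form a null set.  The
time-one map of the gradient flow is smooth with invertible derivative, and at
a stationary point that derivative is $\exp(-\nabla^2L)$.  By~(i), almost every
trajectory has a partial decomposition as its limit.  This completes the proof
of Theorem~\ref{thm:main}.

For Corollary~\ref{cor:stable}, let $T_n\to T$ and let $W_n$ be second-order
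stationary for the target $T_n$, with fitted tensor $S_n$.  Stationarity gives
$\nm{S_n}^2=\ip{S_n}{T_n}$, so $(W_n)$ is bounded by~\eqref{eq:coercive}.  Every
limit point is second-order stationary for $T$, hence a partial decomposition.
The distance from $W_n$ to the set of partial decompositions therefore tends to
zero, which is the assertion.

\section{Edge cases and degeneracies}
\label{sec:edge}

The following cases show what the theorem allows and why both pivots are used.

\begin{enumerate}[label=\textup{(\alph*)}]
\item \textbf{Repeated and omitted components.}
Let $W_0$ be a partial decomposition with no zero column and with $I\ne I_+$.
Put $b_*=\max_{i\notin I}b_i$.  For $W$ near $W_0$ put
$\eps_j=1-\max_ix_{ij}$.  Then
$\sum_{i\notin I}\sigma_i\le\sum_ja_j\eps_j^{p/2}$ and
$1-s_j\ge2\eps_j(1-\eps_j)$.  The diagonal entries of $R$ contribute
$\sum_i(b_i-\sigma_i)^2$ to $L$, and Lemma~\ref{lem:offdiag} bounds the
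contribution of the others from below.  Hence
\[
 L(W)-L(W_0)\ge\sum_ja_j\eps_j^2
 \Bigl(4a_j(1-\eps_j)^2-2b_*\eps_j^{(p-4)/2}\Bigr).
\]
For $p\ge6$, it follows that $W_0$ is a local minimizer.  A zero column, on the
other hand, can be grown along any omitted positive component.  Thus for
$p\ge6$ the local minimizers are exactly the partial decompositions that have
no zero column or have $I=I_+$.  For $p=4$, the point $W_0$ is a local minimizer
whenever $2a_j>b_*$ for all $j$.  In every even order $p\ge4$, the choice
$b=(2,1)$ and $w_1=w_2=e_1$ gives a nonstrict local minimizer that is not
global.

\item \textbf{Good fits with wrong factors.}
Let $p=4$, $d\ge2$, and $b_i=1$.  Take the $d(d-1)$ columns
$\mu^{1/4}(e_k\pm e_l)$, $k<l$, with $\mu=1/(2d+4)$.
Equation~\eqref{eq:entry} holds at the nonzero entries, and the remaining
coordinates of~\eqref{eq:stationary} vanish by sign symmetry.  This stationary
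point has relative error $L/\nm{T}^2=3/(d+2)$, although no factor is closer
than $45^\circ$ to a component.  Here $\rho=4\mu$, and the pivot with
$\gamma=0$ has $\Hs=-8\mu^2$.

\item \textbf{Nearly parallel factors.}
Let $p=4$, $d=m=2$, and $u>0$.  The columns $w_{1,2}=(1,\pm u)$ are stationary
for $b=(2+6u^4,\,6+2u^4)$.  In the first row, $\rho=4u^4$, $\delta=6u^4$, and
$A_2=2u^4$.  The pivot with $\gamma=0$ has $\Hs=u^2(1+u^2)^2-12u^4$, which is
positive for small $u$.  No direction that moves only one column then has
negative curvature.  The inequality of Lemma~\ref{lem:four} fails, however, so
the second pivot has negative curvature.

\item \textbf{Zero, negative, and equal weights.}
By~\eqref{eq:deficit}, a row with $b_i\le0$ vanishes at every stationary point.
Targets of rank less than $d$ are therefore included.  The proof never compares
two weights, so they may coincide or differ by any factor.
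\end{enumerate}

\section{Proof scope and technical checks}

We close with the limits of the result and the places where the hypotheses
enter.

\begin{enumerate}[label=\arabic*.]
\item \textbf{Parity and signs:} even order and nonnegative fitted weights are
used to discard cross terms, as in \eqref{eq:moments} and
Lemmas~\ref{lem:offdiag} and~\ref{lem:top}.  Nothing is claimed for odd $p$, or
for fits $\sum_jc_jw_j^{\otimes p}$ with coefficients of both signs.
\item \textbf{Orthogonality of the target:} it is used to obtain
\eqref{eq:entry} and~\eqref{eq:rho}.  Other targets are covered only by
Corollary~\ref{cor:stable}, whose tolerance depends on $T$ and $m$ and is not
made explicit.
\item \textbf{No rank condition:} no matrix is inverted, and the columns of $W$
may be dependent, repeated, or zero.
\item \textbf{Denominators:} we divide by $w_{ij}$, $\mu$, or $b$ only at
nonzero entries, and by $\eps$ or $\zeta$ only in nonaligned columns.  The
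inequality $a<1$ in Lemma~\ref{lem:four} is proved before it is used.
\item \textbf{Algorithmic content:} part~(iv) gives no convergence rate, and the
limit may omit components.  If $m\ge r\ge1$, the limit is a global minimizer for
almost every start with $L<\min L+\min_{i\in I_+}b_i^2$, because all other
partial decompositions have a larger value.
\end{enumerate}

\end{document}
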